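# All Permutation Limits of Kernel-Based Change-Point Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast kernel change-point tests rest on a limit theorem under the permutation null distribution. The available theorem imposes two conditions on the kernel matrix, concerns finite-dimensional distributions only, and does not cover the generalized kernel scan statistic GKCP. In this paper, we determine the joint functional limits of the two components of GKCP for arbitrary kernel matrices. Every limit is a linear–quadratic expression in Brownian bridges and single-jump processes, plus an independent Gaussian field. Its parameters are unique up to relabeling and rotation, and every such expression occurs for the Gaussian kernel with the median heuristic. We give a necessary and sufficient condition for convergence to each limit. We also approximate the scan statistics by a model with $O(m)$ components computed from the kernel matrix. The error is $O(m^{-1/4}\log^3m)$, uniformly over all kernel matrices and sample sizes.

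**Index Terms**—Kernel methods; Permutation null distribution; Scan statistics; Functional limit theorems; Exchangeability; Influential observations.

## I. INTRODUCTION

Sequences of images, networks and other high-dimensional objects are routinely screened for changes in distribution. Kernel methods suit this task because they need only a similarity $k_{ij}=k(y_i,y_j)$ between observations. Given independent observations $y_1,\dots,y_n$, one tests

$$H_0:\ y_i\sim F_0\ \text{ for all } i$$

against the alternative that $y_i\sim F_1\neq F_0$ exactly when $i>\tau$ (a single change-point), or exactly when $\tau_1<i\le\tau_2$ (a changed interval).

Song and Chen [1] proposed to scan the statistic $\mathrm{GKCP}=Z_D^2+Z_W^2$, which builds on their two-sample test [2]. The component $Z_W$ is a standardized maximum mean discrepancy, and $Z_D$ responds to changes in scale. We study the permutation null distribution of this pair.

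### A. Existing limit theorems and their limitations

Let $\bar k$ be the mean of the off-diagonal kernel values, $\tilde k_{ij}=k_{ij}-\bar k$, and $\tilde k_{i\cdot}=\sum_{j\ne i}\tilde k_{ij}$. Theorem 1 of [1] assumes the following.

*Condition 1:* $\sum_i|\tilde k_{i\cdot}|^s=o\{(\sum_i\tilde k_{i\cdot}^2)^{s/2}\}$ for all integers $s>2$.

*Condition 2:* $\sum_{i\ne j}\tilde k_{ij}^2=o(\sum_i\tilde k_{i\cdot}^2)$.

It states that $Z_D$ and a reweighted statistic $Z_{W,r}$, $r\ne1$, have Gaussian finite-dimensional limits. It gives no limit for $Z_W$ or GKCP. The recent fast test of Sun and Chen [3] relies on the same theorem.

The permutation theory of graph-based scans also requires regularity conditions on the similarities [4]–[7]. Under such conditions, tightness is proved in [8], and two-sample normality is extended to dense graphs in [9]. Nie and Nicolae [10] obtain a series of squared Brownian bridges as the limit of a distance-based scan, for i.i.d. data from a fixed distribution under moment conditions.

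Complete descriptions of limits are known in two neighboring problems. Hagberg [11] and Kallenberg [12] found all limits of partial sums from a finite population, which covers $Z_D$ taken alone. Bhattacharya, Das, Mukherjee and Mukherjee [14] found all limits of a single quadratic form in i.i.d. variables with a $0$–$1$ coefficient matrix. Their work is the closest to ours, and we use their idea of separating high-degree vertices from the spectrum of the remaining matrix. Related representations of exchangeable two-parameter processes are due to Kallenberg [13].

### B. Our contribution

We remove Conditions 1 and 2, treat $Z_D$ and $Z_W$ jointly, and prove weak convergence of the whole changed-interval field. Theorem 1 lists all limits, shows when two of them coincide, and characterizes the kernel sequences attracted to each. The limits include fields with jumps, which no Gaussian process or Brownian-bridge chaos can reproduce. Theorem 2 is a finite-sample approximation of the scan statistics that holds for every kernel matrix.

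Section II introduces the statistics and the limit models. Section III states the results and derives a fast test, and Section IV concludes. The proofs are in Supplements A–D.

## II. SCAN STATISTICS AND LIMIT MODELS

We fix a symmetric matrix $(k_{ij})$ with $n\ge4$ and place observation $i$ at time $\pi(i)$, where $\pi$ is a uniform random permutation. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The integer part of $x$ is $[x]$.

### A. Scan statistics for the two alternatives

Consider a block $(t_1,t_2]$ of length $t$, where $2\le t\le n-2$. A single change-point corresponds to $t_1=0$. Let $\alpha$ and $\beta$ be the averages of $k_{ij}$ over distinct pairs inside and outside the block, and put

$$D=t(t-1)\alpha-(n-t)(n-t-1)\beta,\qquad W=\tfrac tn\alpha+\tfrac{n-t}n\beta,$$

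$$W_r=r\tfrac{n-t}{n}\,t(t-1)\alpha+\tfrac tn(n-t)(n-t-1)\beta .$$

Their standardized versions are $Z_D$, $Z_W$ and $Z_{W,r}$. GKCP is the squared Mahalanobis distance of $(\alpha,\beta)$ from its mean. The weights in $W$ follow [2], [3]. The arXiv version of [1] prints them in the opposite order, but the decomposition of GKCP requires the order above.

Orthogonal projection gives

$$k_{ij}=\bar k+\mu_n(a_{n,i}+a_{n,j})+\nu_nH_{n,ij},\qquad i\ne j. \tag{1}$$

Here $\mu_na_{n,i}=\tilde k_{i\cdot}/(n-2)$, the matrix $H_n$ is symmetric with zero diagonal, and

$$a_n^T\mathbf 1=0,\qquad H_n\mathbf 1=0,\qquad \|a_n\|=\|H_n\|=1 .$$

We take $\mu_n,\nu_n>0$, which is exactly what is needed for GKCP to be defined. If $\nu_n=0$, the statements on $Z_D$ and $Z_{W,r}$ hold with any admissible $H_n$.

**Lemma 1.** *Let $z_i=1\{t_1<\pi(i)\le t_2\}$, $L=a_n^Tz$ and $Q=z^TH_nz$. Then $Z_D=L/\sqrt{v_1}$, $Z_W=Q/\sqrt{v_2}$ and $\mathrm{GKCP}=Z_D^2+Z_W^2$, where*

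$$v_1=\frac{t(n-t)}{n(n-1)},\qquad v_2=\frac{2t(t-1)(n-t)(n-t-1)}{n(n-1)(n-2)(n-3)} .$$

*Moreover,*

$$W_r-\mathsf EW_r=\frac{2\mu_n}{n}\{r(n-t)(t-1)-t(n-t-1)\}L+\frac{\nu_n}{n}\{r(n-t)+t\}Q. \tag{2}$$

This restates the decomposition of [1], [2] (proof in Supplement A). For $0\le u\le v\le1$, let $Y_n(u,v)=(L_n,Q_n)(u,v)$ be the value of $(L,Q)$ on the block $([nu],[nv]]$.

### B. Limit models

We identify $(u,v)$ with the interval $I=(u,v]$, and write $c(I,I')=|I\cap I'|-|I||I'|$ and $c(I)=c(I,I)$. The limits use three independent ingredients:

- jump processes $\xi_i(I)=1\{U_i\in I\}-|I|$, with $U_i$ i.i.d. uniform on $(0,1)$;
- increments $B_j(I)$ of independent standard Brownian bridges;
- a continuous centered Gaussian field $G$ with covariance $2c(I,I')^2$.

Both $\xi_i$ and $B_j$ have covariance $c$.

A *model* $\theta=(a,H,\sigma)$ has a countable index set, split into jump coordinates $J$ and Gaussian coordinates $\Gamma$. It consists of a vector $a$, a symmetric matrix $H$ and a number $\sigma\ge0$ such that

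$$\|a\|=1,\qquad \|H\|^2+\sigma^2=1,\qquad H_{ii}=0\ \text{ for } i\in J .$$

Let $X_i=\xi_i$ on $J$ and $X_i=B_i$ on $\Gamma$. The field $Y_\theta=(L_\theta,Q_\theta)$ is

$$L_\theta(I)=\sum_ia_iX_i(I),\qquad Q_\theta(I)=\sum_{i,j}H_{ij}\{X_i(I)X_j(I)-\delta_{ij}c(I)\}+\sigma G(I). \tag{3}$$

The series converge uniformly in probability (Supplement B). The standardized field is

$$Z_\theta(I)=\left(\frac{L_\theta(I)}{\sqrt{c(I)}},\ \frac{Q_\theta(I)}{\sqrt2\,c(I)}\right).$$

The *influence* of coordinate $i$ is $\rho_i=a_i^2+\sum_jH_{ij}^2$, so that $\sum_i\rho_i\le2$. The data define the model $\theta_n=(a_n,H_n,0)$, in which all $n$ coordinates are jump coordinates.

A model is *minimal* if $\rho_i>0$ on $J$ and no nonzero $z\in\ell^2(\Gamma)$ satisfies $Hz=0$ and $a^Tz=0$. Any model can be made minimal by rotating $\ell^2(\Gamma)$ and deleting unused coordinates. Two models are *isomorphic* if $\sigma=\sigma'$ and there is a surjective linear isometry $O$ with $Oa=a'$ and $OH=H'O$ that maps the coordinate vectors of $J$ onto those of $J'$.

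For a finite subset of $[0,1]$ containing $0$ and $1$, let $\phi$ denote rounding down to that set. Let $\mathcal D$ be the uniform closure of the $\mathbb R^2$-valued step fields $(u,v)\mapsto y(\phi u,\phi v)$. It is separable under the Skorokhod metric

$$d(y,y')=\inf_\lambda\max\{\|\lambda-\mathrm{id}\|_\infty,\ \|y\circ\lambda-y'\|_\infty\}.$$

Here $\lambda$ runs over the increasing homeomorphisms of $[0,1]$ and acts on both endpoints. Weak convergence in $\mathcal D$ is denoted by $\Rightarrow$. Setting $u=0$ gives the usual Skorokhod convergence of the single change-point process.

### C. Diagram sums

A *diagram* $F$ is a finite connected multigraph without loops, with $l_v\ge0$ legs attached to each vertex $v$. Every vertex must have degree at least two, counting legs. Define

$$s_F(\theta)=\sum_{(i_v)}\ \prod_{\text{edges }vw}H_{i_vi_w}\prod_va_{i_v}^{l_v}. \tag{4}$$

The index $i_v$ runs over $J\cup\Gamma$ if $v$ has degree two, and over $J$ otherwise. Indices may coincide. For the diagram consisting of one double edge and no legs, we add $\sigma^2$ to (4). The sums converge absolutely (Supplement C).

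For the data, $s_F(\theta_n)$ is an explicit polynomial in $a_n$ and $H_n$. Examples are $\sum_ia_{n,i}^p$, $a_n^TH_n^pa_n$, $\operatorname{tr}H_n^p$ and $\sum_{i,j}H_{n,ij}^p$ for $p\ge2$.

## III. ASYMPTOTIC DISTRIBUTIONS AND FAST TESTS

### A. Asymptotic distributions of the basic processes

**Theorem 1.** *Consider an arbitrary sequence of kernel matrices.*

1. *Every subsequence has a further subsequence along which $Y_n\Rightarrow Y_\theta$ for some model $\theta$.*
2. *For any model $\theta$, the following are equivalent:*
   - *(a) $\{(Z_D,Z_W)([nu],[nv]):0<u<v<1\}$ converges to $Z_\theta$ in finite-dimensional distributions;*
   - *(b) $Y_n\Rightarrow Y_\theta$;*
   - *(c) $s_F(\theta_n)\to s_F(\theta)$ for every diagram $F$.*

   *In particular, $Y_n$ converges weakly if and only if every sequence $s_F(\theta_n)$ converges.*
3. *Two minimal models give fields with the same law if and only if they are isomorphic.*
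4. *For every model $\theta$, there are data sets of $n$ points in $\mathbb R^{n-1}$ for which the Gaussian kernel with the median heuristic gives $Y_n\Rightarrow Y_\theta$.*

The proof is in Supplement C. The use of diagram sums as invariants comes from graph limit theory [15]. See [16] for a limit theory of weighted graphs normalized by their total weight.

### B. Gaussian limits and the weighted statistics

**Corollary 1.**

1. *Under Condition 1 alone, $L_n$ converges weakly to the increment field of a Brownian bridge.*
2. *Suppose $Y_n\Rightarrow Y_\theta$, $r\ne1$ and $\nu_n/(n\mu_n)\to\gamma<\infty$. Then $Z_{W,r}$ converges in finite-dimensional distributions to $e(|I|)^TZ_\theta(I)$, where $e(x)$ is the unit vector in the direction*
$$\big((r-1)\sqrt{2x(1-x)},\ \gamma\{r(1-x)+x\}\big).$$
*If $\gamma=\infty$ and $r>0$, the same holds with $e=(0,1)$.*
3. *Condition 2 is equivalent to $\nu_n/(n\mu_n)\to0$. Under it, for $r\ne1$ and $\epsilon>0$, the difference $Z_{W,r}-\operatorname{sign}(r-1)Z_D$ tends to zero in probability, uniformly over blocks with $\epsilon n\le t\le(1-\epsilon)n$.*
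4. *The changed-interval field $(Z_D,Z_W)$ has a Gaussian limit if and only if $\sum_ia_{n,i}^4\to0$ and $\operatorname{tr}H_n^4\to0$.*

The proof is in Supplement C.

*Remark 1:* Parts 1 and 3 contain all four assertions of Theorem 1 of [1]. They also show that, under its conditions, $Z_{W,1.2}$ and $Z_{W,0.8}$ are asymptotically $Z_D$ and $-Z_D$. That theorem therefore describes only the linear part of (3).

### C. Approximation under finite $n$

Let $g:\mathbb R^2\to\mathbb R$ be 1-Lipschitz, and define

$$T_n=\max_{n_0\le t_2-t_1\le n_1}g\{(Z_D,Z_W)(t_1,t_2)\},\qquad T_\theta(x_0,x_1)=\sup_{x_0\le|I|\le x_1}g\{Z_\theta(I)\}.$$

For the changed-interval scan, all blocks and intervals of these lengths are used. For the single change-point scan, only those starting at $0$ are used. The choices $g(z)=\|z\|$, $|z_1|$ and $z_2$ give the scans of $\sqrt{\mathrm{GKCP}}$, $|Z_D|$ and $Z_W$.

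For integers $2\le m\le n$ and $\ell\ge2$, the *compressed model* $\hat\theta=\hat\theta_{m,\ell}$ is obtained from $\theta_n$ in three steps.

1. Keep the $m$ most influential observations as jump coordinates, and declare the others Gaussian.
2. Rotate the Gaussian coordinates so that their block of $H$ is diagonal.
3. Keep the diagonal entries of the $\ell$ Gaussian coordinates that are now most influential. Set the other diagonal entries to zero, and let $\sigma^2$ be the sum of their squares.

The Gaussian coordinates not selected in step 3 enter (3) through $m+1$ linear forms only. Hence $Y_{\hat\theta}$ can be generated from $m$ uniform variables, at most $m+\ell+1$ Brownian bridges, and $G$.

Let $d_W(T,T')=\sup|\mathsf E\psi(T)-\mathsf E\psi(T')|$, where the supremum is over 1-Lipschitz functions $\psi$.

**Theorem 2.** *Let $x_0=n_0/n$ and $x_1=n_1/n$, and suppose that $x_0$, $x_1-x_0$ and $1-x_1$ are at least $\epsilon>0$. For either scan and every kernel matrix,*

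$$d_W\{T_n,\ T_{\hat\theta}(x_0,x_1)\}\le C_\epsilon\frac{\log^3q}{q^{1/4}},\qquad q=\min(m,\ell), \tag{5}$$

*where $C_\epsilon$ depends only on $\epsilon$. Furthermore, if $Y_n\Rightarrow Y_\theta$, $n_0/n\to x_0^*$ and $n_1/n\to x_1^*$ with $0<x_0^*<x_1^*<1$, then $d_W\{T_n,T_\theta(x_0^*,x_1^*)\}\to0$.*

The proof is in Supplement D.

*Remark 2:* The jump coordinates matter for type I error control. Suppose one observation dominates the row sums, so that $a_{n,1}\to1$. Then the limit of $Z_D([nu])$ is $(1\{U\le u\}-u)/\sqrt{u(1-u)}$. For $1<b^2<19$, its absolute value exceeds $b$ somewhere on $[0.05,0.95]$ exactly when $\min(U,1-U)<1/(1+b^2)$. At $b=3.10$, the 5% critical value tabulated in [1] for this range, the probability is about $0.19$.

### D. Fast tests

Take $\ell=m$, and compute $\hat\theta$ from a randomly shuffled copy of the data, so that ties are not broken by time order. Let $b$ be the upper $\alpha_0$-quantile of $T_{\hat\theta}(x_0,x_1)$, and let $\Delta_m$ be the right side of (5). Applying (5) to a ramp function gives, for every $\delta>0$,

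$$\mathsf{pr}(T_n>b+\delta)\le\alpha_0+\Delta_m/\delta,\qquad \mathsf{pr}(T_n>b-\delta)\ge\alpha_0-\Delta_m/\delta .$$

Under $H_0$, the time order is uniform given the shuffled data. Rejecting when $T_n>b+m^{-1/8}$ therefore has level at most $\alpha_0+C_\epsilon m^{-1/8}\log^3m$, for every distribution, dimension and kernel. Once $\hat\theta$ is computed, the number of components needed to simulate $T_{\hat\theta}$ does not depend on $n$.

## IV. DISCUSSION AND CONCLUSION

The fields (3) are exactly the permutation limits of the kernel statistics, and the diagram sums decide which one occurs. The proofs do not use positive definiteness, so the results also apply to distance matrices and to weighted or unweighted similarity graphs.

Two questions remain open. First, criterion (c) is necessary and sufficient for the changed-interval field. For the single change-point process alone, Theorem 1 gives all limits and shows that (c) is sufficient, but we do not prove that it is necessary. Second, we do not claim that the exponent $1/4$ in (5) is optimal. We have also not evaluated $C_\epsilon$, so a practical choice of $m$ will need numerical study.

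## SUPPLEMENT A: PROOF OF LEMMA 1

By (1) and the zero-sum constraints,

$$t(t-1)(\alpha-\bar k)=2\mu_n(t-1)L+\nu_nQ,$$

$$(n-t)(n-t-1)(\beta-\bar k)=-2\mu_n(n-t-1)L+\nu_nQ .$$

Also $\mathsf EL=\mathsf EQ=0$. These identities give (2), as well as

$$D-\mathsf ED=2\mu_n(n-2)L,\qquad W-\bar k=\frac{\nu_n}{n}\Big(\frac1{t-1}+\frac1{n-t-1}\Big)Q .$$

Let $p_j$ be the probability that $j$ given observations all lie in the block. Grouping terms by coinciding indices gives

$$\mathsf EL^2=p_1-p_2=v_1,\qquad \mathsf EQ^2=2p_2-4p_3+2p_4=v_2,$$

$$\mathsf ELQ=(p_2-p_3)\sum_{i,j}H_{n,ij}(a_{n,i}+a_{n,j})=0 .$$

Since $(\alpha,\beta)$ is an invertible affine function of $(L,Q)$, we get $\mathrm{GKCP}=L^2/v_1+Q^2/v_2$. ∎

## SUPPLEMENT B: THREE AUXILIARY LEMMAS

In Supplements B and C, $C$ denotes an absolute constant. We have $\mathsf E\{G(u,v)-G(u',v')\}^2\le C(|u-u'|+|v-v'|)$. By the theorems of Kolmogorov and Fernique, the Hölder norm of $G$ of order $1/4$ has $L^p$ norm at most $C\sqrt p$.

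For a matrix $A$ whose diagonal vanishes on $J$, put

$$A[I,I']=\sum_{i,j}A_{ij}\{X_i(I)X_j(I')-\delta_{ij}c(I,I')\}.$$

If $I'$ is the disjoint union of $I$ and $I_0$, then

$$H[I',I']-H[I,I]=H[I_0,I]+H[I_0,I']. \tag{6}$$

**Lemma 2** (maximal inequalities). *Let the index set be finite.*

*(i) For $p\ge2$,*
$$\Big\|\sup_I|w^TX(I)|\Big\|_p\le C\sqrt p\,\|w\|,\qquad \Big\|\sup_{I,I'}|A[I,I']|\Big\|_p\le Cp\|A\| .$$

*(ii) Let $\|w\|,\|A\|\le1$, and let $K$ be an interval of length $\delta\le1/2$. Then $\Omega=\sup_{I\subset K,\,I'}\{|w^TX(I)|+|A[I,I']|\}$ satisfies*
$$\mathsf E\Omega^2\le C\delta,\qquad \mathsf E\Omega^4\le C\delta^2+C\delta\sum_{i\in J}\Big(w_i^2+\sum_jA_{ij}^2\Big)^2 .$$

*Proof.* The process $X((0,u])/(1-u)$ is a martingale, and $X$ has stationary increments. For any seminorm $\mathcal N$, Doob's inequality therefore gives

$$\Big\|\sup_{I\subset K}\mathcal N(X(I))\Big\|_p\le8\,\|\mathcal N(X(K))\|_p . \tag{7}$$

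A supremum over all intervals is handled by splitting $(0,1]$ into halves. For a half $K'$, the variables $X_i(K')$ are independent scaled Rademacher or Gaussian variables, so $\|w^TX(K')\|_p\le C\sqrt p\|w\|$. Direct expansion gives

$$\mathsf E\{w^TX(K)\}^2\le\delta\|w\|^2,\qquad \mathsf E\{w^TX(K)\}^4\le3\delta^2\|w\|^4+\delta\sum_{i\in J}w_i^4 . \tag{8}$$

This proves the claims for linear forms.

For the bilinear forms we use standard decoupling [17]. Let $R$ be a subset chosen by fair coin tosses. The off-diagonal part of $A[I,I']$ equals $4\mathsf E_R\sum_{i\in R,j\notin R}A_{ij}X_i(I)X_j(I')$. The diagonal part is the conditional expectation, given $B$, of

$$\sum_jA_{jj}(B_j-B_j')(I)\,(B_j+B_j')(I'),$$

where $B'$ is an independent copy of $B$. Here $B-B'$ and $B+B'$ are independent. By Jensen's inequality, it suffices to treat $X(I)^TA'X'(I')$, where $X'$ is an independent copy of $X$ and $|A'_{ij}|\le|A_{ij}|$.

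Apply (7) to $X$ and then to $X'$. This leaves the variable $X(K)^TA'X'(K')$, with $K'$ a half of $(0,1]$. Condition on $w'=A'X'(K')$ and use the linear bounds above. Since $\|w'_i\|_p\le C\sqrt p\,(\sum_jA_{ij}^2)^{1/2}$, Minkowski's inequality gives (i) and (ii). ∎

By (i), the series (3) converge in every $L^p$ for the supremum norm, and Lemma 2 extends to countable index sets. For two models on the same coordinates,

$$\big\|\,\|Y_\theta-Y_{\theta'}\|_\infty\big\|_p\le Cp\,(\|a-a'\|+\|H-H'\|+|\sigma-\sigma'|). \tag{9}$$

We say that models converge *in norm* when the sum on the right tends to zero. Approximation by finite models shows that $Y_\theta\in\mathcal D$ and that $Y_\theta$ is almost surely continuous at each fixed point. It also shows that isometries of $\ell^2(\Gamma)$ preserve the law of $Y_\theta$.

**Lemma 3** (discretization). *Let $q\ge2$, and let $J_0$ be a set of $q$ jump coordinates such that $\rho_i\le2/q$ on $J\setminus J_0$. Let $\phi_q$ round down to $\{0,1/q,\dots,1\}\cup\{U_i:i\in J_0\}$. Then*
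$$\mathsf E\|Y_\theta-Y_\theta\circ\phi_q\|_\infty^4\le C/q .$$

*Proof.* The Hölder bound handles $G$. By (6), it remains to bound $|a^TX(I_0)|+|H[I_0,I']|$ over all $I'$ and all $I_0=(\phi_qu,u]$. Each such $I_0$ lies in one of $q$ fixed cells of length $1/q$ and contains no $U_i$ with $i\in J_0$.

For the rows outside $J_0$, sum Lemma 2(ii) over the cells. The fourth moment is at most $C(q^{-1}+\sum_{J\setminus J_0}\rho_i^2)\le C/q$.

For $i\in J_0$ we have $|X_i(I_0)|\le1/q$. By Lemma 2(i), these rows contribute at most $Cq^{-1}\sum_{J_0}\rho_i^{1/2}\le Cq^{-1/2}$ in $L^4$. ∎

The next lemma is a low-influence invariance principle in the spirit of [18]. It uses a randomized Lindeberg replacement, as in [19], and treats the third-order term by a device inspired by [20].

**Lemma 4** (replacement). *Let $q=\min(m,\ell)$, $N\ge2$ and $\eta\ge1$. Let the intervals $I_1,\dots,I_N$ and the function $f\in C^4(\mathbb R^{2N})$ depend only on the $m$ uniform variables retained in $\hat\theta$, with $f(0)$ bounded. Suppose that, for $1\le j\le4$, the absolute values of the $j$th-order partial derivatives of $f$ sum to at most $\eta^{j-1}$. Then, with the fields evaluated at $I_1,\dots,I_N$,*

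$$|\mathsf Ef(Y_{\theta_n})-\mathsf Ef(Y_{\hat\theta})|\le C\log q\,\Big(\frac{\eta\log^3N}{\sqrt q}+\frac{\eta^3}{q}\Big).$$

*Proof.* Step 2 of the compression does not change the joint law of the field and the retained uniform variables. Steps 1 and 3 each replace a family of independent inputs. In both steps, the replaced coordinates have $\rho_i\le2/q$. With sums taken over these coordinates,

$$\sum\rho_i^{3/2}\le Cq^{-1/2},\qquad \sum\rho_i^2\le4/q .$$

Put $w_i(I)=(a_i,\,2\sum_{j\ne i}H_{ij}X_j(I))$. Write $Y=Y^{(i)}+\Delta_i$, where $Y^{(i)}$ does not involve input $i$.

- In step 1, $\Delta_i(I)=X_i(I)w_i(I)$. The old input is $X_i=\xi_i$, and the new one is $X_i=B_i$.
- In step 3, $\Delta_i(I)=B_i(I)w_i(I)+(0,H_{ii}\zeta_i(I))$. The input is $(B_i,\zeta_i)$. The old $\zeta_i$ is $B_i^2-c$, and the new one is an independent copy $G_i$ of $G$. After all replacements, $\sum H_{ii}G_i$ has the law of $\sigma G$.

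Given all other inputs, the old and new $\Delta_i$ are centered and have the same covariance $\Sigma_i$. The new one is conditionally Gaussian, so its third moments vanish. Lemma 2(i) gives $\|\,\|\Delta_i\|_\infty\|_p\le Cp\rho_i^{1/2}$ for both.

Fix one of the two steps. Let each input be new with probability $s$, independently, and let $\Phi(s)=\mathsf Ef(Y)$. Differentiation in $s$ and Taylor's formula give

$$\Phi'(s)=-\tfrac16\Theta(s)+O(\eta^3/q),\qquad \Theta(s)=\sum_i\mathsf E\,\nabla^3f(Y^{(i)})[(\Delta_i^{\rm old})^{\otimes3}].$$

The direct bound is $|\Theta(s)|\le C\eta^2q^{-1/2}$. For a better one, let $\Xi=\sum_i(\Delta_i^{\otimes2}-\Sigma_i)$. Expanding $\nabla^2f(Y)$ about $Y^{(i)}$ in the $i$th summand gives

$$\mathsf E\,\nabla^2f(Y)[\Xi]=(1-s)\Theta(s)+O(\eta^3/q). \tag{10}$$

We claim that every entry of $\Xi$ has $L^p$ norm at most $Cp^3q^{-1/2}$. Condition on which inputs are new. For conditionally independent and centered $V_i$, symmetrization and Khintchine's inequality give

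$$\Big\|\sum V_i\Big\|_p\le C\sqrt p\,\Big(\sum\|V_i\|_p^2\Big)^{1/2}. \tag{11}$$

In step 3, $w_i$ depends only on the retained uniform variables. So (11) applies directly, with $\|V_i\|_p\le Cp^2\rho_i$.

In step 1, an entry of $\Xi$ has the form $\sum_i\chi_iv_iv_i'$. Here $\chi_i=X_i(I)X_i(I')-c(I,I')$, and $v_i,v_i'$ are components of $w_i(I),w_i(I')$. Suppose both are second components. With $R$ a fair random subset, the entry equals $\mathsf E_R\sum_{i\in R}\chi_iV_i^R$, where

$$V_i^R=32\sum_{j\notin R}H_{ij}X_j(I)\sum_{j\notin R}H_{ij}X_j(I')-16\sum_{j\notin R}H_{ij}^2X_j(I)X_j(I').$$

Given $R$, the retained variables and the inputs outside $R$, the summands are independent and centered. Lemma 2(i) bounds their $L^p$ norms by $Cp^2\rho_i$, so (11) applies. If $v_i=a_i$ and $v_i'$ is a second component, use $V_i^R=8a_i\sum_{j\notin R}H_{ij}X_j(I')$. If both equal $a_i$, use $V_i^R=2a_i^2$. This proves the claim.

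Taking $p=3\log N$ gives $\mathsf E\|\Xi\|_\infty\le Cq^{-1/2}\log^3N$. By (10),

$$|\Theta(s)|\le\frac C{1-s}\Big(\frac{\eta\log^3N}{\sqrt q}+\frac{\eta^3}q\Big).$$

Integrate this bound over $s\le1-q^{-1/2}$, and use the direct bound on the remaining range. ∎

## SUPPLEMENT C: PROOFS OF THEOREM 1 AND COROLLARY 1

From now on, $\pi(i)$ is the rank of $U_i$ among $U_1,\dots,U_n$. Let $N_n(u)=\#\{i:U_i\le u\}$. Since $a_n^T\mathbf 1=0$ and $H_n\mathbf 1=0$,

$$Y_{\theta_n}(u,v)\ \text{ is the value of }(L,Q)\text{ on the block }(N_n(u),N_n(v)]. \tag{12}$$

Let $\lambda_n$ be piecewise linear, fix $0$ and $1$, and map $t/n$ to the order statistic $U_{(t)}$ for $1\le t<n$. Then $\|\lambda_n-\mathrm{id}\|_\infty\to0$ in probability. By (12), $Y_n$ is obtained from $Y_{\theta_n}\circ\lambda_n$ by moving endpoints within $[U_{(n-1)},1]$. This interval lies in $[1-n^{-1/2},1]$ with probability tending to one. So (6) and Lemma 2(ii) give

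$$d(Y_n,Y_{\theta_n})\to0\quad\text{in probability}. \tag{13}$$

### A. Existence of limits

We first find compressed models that converge in norm.

Label the observations by decreasing influence $\rho_{n,i}$. Pass to a subsequence along which each $\rho_{n,i}$, $a_{n,i}$ and $H_{n,ij}$ converges. By Fatou's lemma, the first limit is summable and the other two are square summable. Choose $m_n\to\infty$ with $m_n\le n/2$, so slowly that the restrictions of these arrays to the first $m_n$ indices converge in $\ell^1$, $\ell^2$ and $\ell^2$, respectively.

Perform steps 1 and 2 of the compression with $m=m_n$. Let $b_n$ be the Gaussian part of $a_n$. Let $h_{n,i}$ be the Gaussian part of row $i\le m_n$, and put $h_{n,i}=0$ for $i>m_n$. Let $(\kappa_{n,j},z_{n,j})$ be the eigenpairs of the Gaussian block, in order of decreasing influence.

By the Gram–Schmidt procedure, we can embed the Gaussian space isometrically in $\ell^2$ so that the $j$th member of the list

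$$b_n,\ h_{n,1},\ z_{n,1},\ h_{n,2},\ z_{n,2},\ \dots$$

lies in the span of the first $j$ basis vectors. Along a further subsequence, each member converges in norm and each $\kappa_{n,j}$ converges. Denote the limits by $b$, $h_i$, $z_j$ and $\kappa_j$.

We have $\|h_{n,i}\|^2\le\rho_{n,i}1\{i\le m_n\}$, and the right side converges in $\ell^1$. Hence $\sum_i\|h_{n,i}-h_i\|^2\to0$. The $z_j$ are orthonormal and $\sum\kappa_j^2\le1$. So if $\ell_n\to\infty$ slowly enough,

$$\sum_{j\le\ell_n}\kappa_{n,j}z_{n,j}z_{n,j}^T\to\sum_j\kappa_jz_jz_j^T$$

in Frobenius norm. Thus every block of $\hat\theta_n=\hat\theta_{m_n,\ell_n}$ converges, and so does $\sigma^2=1-\|H\|^2$. We have found a model $\theta$ such that

$$\hat\theta_n\to\theta\quad\text{in norm}. \tag{14}$$

Fix $q$, and define $\phi_q$ with $J_0=\{1,\dots,q\}$. Consider the vector formed by $U_1,\dots,U_q$ and the values of the field on all intervals with endpoints in the grid of $\phi_q$. Apply Lemma 4 to smooth compactly supported functions of this vector, and then use (9) and (14). This shows that its law under $\theta_n$ converges to its law under $\theta$.

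The discretized field is a $d$-continuous function of this vector wherever the grid points are distinct. Hence $Y_{\theta_n}\circ\phi_q\Rightarrow Y_\theta\circ\phi_q$. The $i$th jump coordinate has influence at most $2/i$ in both $\theta_n$ and $\theta$, so Lemma 3 bounds the discretization errors uniformly in $n$. Letting $q\to\infty$ gives $Y_{\theta_n}\Rightarrow Y_\theta$ by the approximation theorem [21, Thm. 3.2]. Together with (13), this proves part 1.

### B. The law determines the diagram sums

For $j\ge2$ we have $\sum_i\prod_{b=1}^j|f_b(i)|\le\prod_{b=1}^j\|f_b\|$. Apply this inequality to the vertices of a diagram one at a time. It shows that the sum of the absolute values of the terms in (4) is at most the product of the $\ell^2$ norms of the factors. This holds even if the edges and legs carry different arrays. Hence $s_F$ converges absolutely and is Lipschitz in norm on bounded sets.

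By linearity and polarization, $Y_\theta$ determines a linear form $L(f)$ and a symmetric bilinear form $S(f,f')$ on centered step functions. They satisfy $L(f_I)=L_\theta(I)$ and $S(f_I,f_I)=Q_\theta(I)$ for $f_I=1_I-|I|$. Each of their values is a finite linear combination of values of $Y_\theta$.

Consider the variables

$$L(f_1),\ \dots,\ L(f_j),\ S(f_{j+1},f_{j+2}),\ \dots,\ S(f_{j+2h-1},f_{j+2h}),\qquad j+h\ge2 .$$

A partition $\mathcal P$ of the $j+2h$ arguments defines a multigraph $F(\mathcal P)$. Its vertices are the blocks, each $L$ is a leg, and each $S$ is an edge. We claim that the joint cumulant of these variables is

$$\sum_{\mathcal P:\ F(\mathcal P)\text{ is a diagram}}s_{F(\mathcal P)}(\theta)\prod_{A\in\mathcal P}\operatorname{cum}\{f_b(U):b\in A\}. \tag{15}$$

First let the model be finite. By the Leonov–Shiryaev formula [22], a cumulant of products is the sum, over the partitions with $F(\mathcal P)$ connected, of the products of the block cumulants. In our setting:

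- a block cumulant vanishes unless all its coordinate indices agree;
- blocks of size one vanish;
- blocks of size two give the same covariance for jump and Gaussian coordinates;
- larger blocks vanish for Gaussian coordinates.

By connectedness, a block carrying a loop has size at least three, so it vanishes because $H_{ii}=0$ on $J$. The independent field $\sigma G$ contributes only to the covariance of two $S$ variables. As $G$ has the covariance of $B(I)^2$, it adds $\sigma^2$ to the double-edge sum. This proves (15) for finite models, and truncation gives the general case.

Now fix $\mathcal P_0$ such that $F(\mathcal P_0)$ is a diagram. Choose step functions $f_A$, $A\in\mathcal P_0$, such that the $f_A(U)$ are independent centered Bernoulli variables with a transcendental success probability. Their cumulants of order at least two are nonzero, because each is a nonzero integer polynomial in that probability.

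Put $f_b=f_A$ for $b\in A$. Then only refinements of $\mathcal P_0$ contribute to (15), and $\mathcal P_0$ itself has a nonzero coefficient. By downward induction on the number of blocks, each $s_F(\theta)$ is a finite linear combination of joint cumulants of $Y_\theta$, with coefficients that do not depend on $\theta$.

Thus the finite-dimensional distributions determine the diagram sums. By Lemma 2, the moments of each order are bounded uniformly over models. Therefore

$$Y_{\theta_n}\Rightarrow Y_\theta\quad\text{implies}\quad s_F(\theta_n)\to s_F(\theta)\ \text{ for all }F. \tag{16}$$

### C. The diagram sums determine the model

Let $\theta$ and $\theta'$ be minimal models with the same diagram sums. The *profile* of a tuple $(i_1,\dots,i_q)\in J^q$ is the list of numbers

$$(H^pa)_{i_s},\quad (H^{p+1})_{i_si_{s'}},\qquad p\ge0,\ \ 1\le s,s'\le q .$$

It is a point of a countable product of copies of $[-1,1]$. Give the profile of each tuple the mass $\prod_s\rho_{i_s}^2$. This defines a finite measure.

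Consider a mixed moment of this measure. If it contains a factor $H_{i_si_s}$, it is zero. Otherwise, expand the matrix powers into paths and use $\rho_i=a_i^2+(H^2)_{ii}$. The vertices $i_s$ then have degree at least four, and all other vertices have degree two. So the moment is a sum of products of diagram sums, none of which is the bare double edge.

By the Stone–Weierstrass theorem, the measures for $\theta$ and $\theta'$ agree. The mass of a tuple is positive and is determined by its profile. Hence each profile is attained by the same finite number of tuples in the two models. A tuple with repeated entries is described by a shorter tuple of distinct entries and a coincidence pattern. By induction on $q$, the counts therefore also agree for tuples of distinct indices.

Enumerate $J$. Each initial segment has a nonempty finite set of matching tuples of distinct indices in $J'$. König's lemma gives an injection $J\to J'$ that preserves all profiles. It is onto, because each positive value of the influence occurs equally often, and finitely often, in $J$ and $J'$.

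Paths with a leg at each end give $a^TH^pa=a'^TH'^pa'$. Let $e_i$ denote the coordinate vectors. We have shown that the family $\{H^pa,\ H^pe_i:p\ge0,\ i\in J\}$ has the same Gram matrix as its counterpart for $\theta'$. So the correspondence extends to an isometry between the closed spans $\mathcal K$ and $\mathcal K'$, and this isometry intertwines $H$ and $H'$.

Cycles give $\operatorname{tr}H^p=\operatorname{tr}H'^p$ for $p\ge3$. Subtracting the traces on $\mathcal K$ and $\mathcal K'$ gives the same equalities on the orthogonal complements. These traces determine the nonzero eigenvalues and their multiplicities. By minimality, neither operator has a kernel on its complement. The isometry therefore extends to the whole space and still intertwines $H$ and $H'$. Finally, $\sigma=\sigma'$ by normalization.

So the models are isomorphic. Conversely, isomorphic models give the same law. Together with Section B of this supplement, this proves part 3. It also shows that equality of finite-dimensional distributions, of diagram sums, and of laws on $\mathcal D$ are equivalent for models.

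To prove part 2, take any subsequence. By part 1, (13) and (16), it has a further subsequence along which (a), (b) and (c) all hold for some model $\theta'$. For (a), we use Lemma 1 and continuity at fixed points. Each of (a), (b) and (c) for $\theta$ is then equivalent to the statement that every such $Y_{\theta'}$ has the law of $Y_\theta$. The last assertion of part 2 follows by taking $\theta$ to be one subsequential limit.

### D. Every model occurs

First let $\theta$ be finite, and put $q=[\sqrt n]$. Replace each Gaussian coordinate vector by $q^{-1/2}$ times the sum of $q$ new jump coordinate vectors. Add $2q$ further jump coordinates that carry a perfect matching with entries $\sigma/\sqrt{2q}$, and drop the term $\sigma G$. For large $n$, pad with zeros to size $n$.

In (4), a vertex of degree $j$ placed in one of the groups of size $q$ produces the factor $q^{1-j/2}$. This equals one for $j=2$ and tends to zero otherwise. The matching contributes only to diagrams without legs. If such a diagram has $h$ edges, the contribution is at most $2q(\sigma/\sqrt{2q})^h$. It equals $\sigma^2$ for the double edge and tends to zero otherwise. Hence all diagram sums converge to those of $\theta$.

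Deleting the diagonal changes the matrix by $O(q^{-1/2})$ in norm. The arrays are supported on $O(\sqrt n)$ coordinates, so $|a^T\mathbf 1|$ and $\|H\mathbf 1\|$ are $O(n^{1/4})$. Projecting onto the zero-sum constraints and renormalizing therefore changes them by $O(n^{-1/4})$. We obtain admissible $(a_n,H_n)$ that satisfy (c). For an infinite model, use finite truncations and a diagonal argument over the countably many diagrams.

Now put

$$k_{ij}=k_0+\varepsilon(a_{n,i}+a_{n,j}+H_{n,ij}),\qquad d_{ij}=(-2\log k_{ij})^{1/2},\qquad i\ne j .$$

For small $\varepsilon>0$, continuity gives a $k_0$ near $e^{-1/2}$ for which the median of the $d_{ij}$ is one. All $d_{ij}$ are then close to one. The Gram matrix of the edges at a vertex of a regular simplex is positive definite, and it stays so under small changes of the distances. Hence the $d_{ij}$ are the distances between $n$ points of $\mathbb R^{n-1}$. The Gaussian kernel with the median bandwidth takes the values $k_{ij}$ on these points. This proves part 4. ∎

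### E. Proof of Corollary 1

Condition 1 gives $\sum_ia_{n,i}^4\to0$. So every subsequential limit has $\sum_{i\in J}a_i^4=0$, and its linear part is a Brownian bridge. This is part 1.

Part 2 follows from (2), since $L$ and $Q$ are uncorrelated, $v_1\to x(1-x)$ and $v_2\to2x^2(1-x)^2$ as $t/n\to x$.

By (1),

$$\sum_{i\ne j}\tilde k_{ij}^2=2(n-2)\mu_n^2+\nu_n^2,\qquad \sum_i\tilde k_{i\cdot}^2=(n-2)^2\mu_n^2 .$$

So Condition 2 says that $\nu_n/(n\mu_n)\to0$. The coefficient vector of $Z_{W,r}$ then tends to $(\operatorname{sign}(r-1),0)$, uniformly in the stated range. Also $\|Y_n\|_\infty$ is bounded in probability by (12) and Lemma 2. This is part 3.

If the two quantities in part 4 tend to zero, every subsequential limit has $H=0$ and $a=0$ on $J$. Its field is then $(B,G)$. Conversely, all models have the same covariance function, so a Gaussian limit must have the law of $(B,G)$. Apply criterion (c) to the vertex with four legs and to the four-cycle. ∎

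## SUPPLEMENT D: PROOF OF THEOREM 2

Constants may now depend on $\epsilon$. We may assume $g(0)=0$, so that every scan considered is bounded by $C\|Y\|_\infty$. We may also assume that $q$, and hence $n$, is large.

Because the fields can jump, the effect of changing the range of the scan needs a separate argument.

**Lemma 5.** *Let $\Psi(x,x')=\mathsf ET_{\theta_n}(x,x')$. For all $\delta$ below a threshold that depends only on $\epsilon$,*
$$\Psi(x_0-\delta,x_1+\delta)-\Psi(x_0+\delta,x_1-\delta)\le C\sqrt\delta .$$

*Proof.* Put $\kappa=1-\delta$. We first show that

$$|\Psi(\kappa x,\kappa x')-\Psi(x,x')|\le C\sqrt\delta,\qquad \epsilon/4\le x\le x'\le1-\epsilon/4 . \tag{17}$$

In the scan over lengths in $[\kappa x,\kappa x']$, replace each interval $(u,v]$ with $v>\kappa$ by $(\min(u,\kappa-\kappa x),\kappa]$. The new interval has an admissible length. Endpoints move only within two fixed windows of length $\delta$. By (6) and Lemma 2(ii), restricting the scan to subintervals of $(0,\kappa]$ therefore costs at most $C\sqrt\delta$ in expectation.

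Let $s_i$ be Bernoulli($\delta$) variables, independent of each other and of the $U_i$. Put $U_i'=\kappa U_i$ if $s_i=0$, and $U_i'=\kappa+\delta U_i$ otherwise. The $U_i'$ are again independent and uniform. Let $(L',Q')$ be the field built from them.

Write $P=\operatorname{diag}(1-s_i)$ and $\bar s=s-\delta\mathbf 1$. Up to a multiple of $\mathbf 1$, the indicator vector of $\{i:U_i'\in\kappa I\}$ is $P\xi(I)-|I|\bar s$. Dropping the subscript $n$, we get

$$L'(\kappa I)-L(I)=(Pa-a)^T\xi(I)-|I|\,a^T\bar s,$$

$$Q'(\kappa I)-Q(I)=\xi(I)^T(PHP-H)\xi(I)-2|I|(PH\bar s)^T\xi(I)+|I|^2\,\bar s^TH\bar s .$$

Each of the five coefficients $Pa-a$, $a^T\bar s$, $PHP-H$, $PH\bar s$ and $\bar s^TH\bar s$ has expected squared norm at most $2\delta$. Apply Lemma 2(i) given $s$. The standardizing factors change by $O(\delta)$, so (17) follows.

Now let $\epsilon/2\le x$, $x'\le1-\epsilon/2$ and $x'-x\ge\epsilon/2$. Adding intervals to a family raises the supremum by no more than adding them to a subfamily does. Together with (17), this gives, for $x\le z\le x'$,

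$$\Psi(\kappa x,x')-\Psi(x,x')\le\Psi(\kappa x,z)-\Psi(x,z)\le\Psi(x,z/\kappa)-\Psi(x,z)+C\sqrt\delta .$$

Average over $z=\kappa^jx'$ for $1\le j\le[\epsilon/(2\delta)]$. The differences on the right telescope and $\Psi$ is bounded, so the left side is at most $C\sqrt\delta$. In the same way,

$$\Psi(x,x'/\kappa)-\Psi(x,x')\le\Psi(z,x'/\kappa)-\Psi(z,x')\le\Psi(\kappa z,x')-\Psi(z,x')+C\sqrt\delta,$$

and averaging gives the bound $C\sqrt\delta$. Applying both bounds with $\delta$ replaced by a constant multiple of itself proves the lemma. ∎

*Step 1: from permutations to uniform variables.* Let $\delta=2(\log n/n)^{1/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality [23] states that $\mathsf{pr}(\sup_u|N_n(u)/n-u|>z)\le2e^{-2nz^2}$. So, outside an event of probability at most $2n^{-2}$, every interval $I$ contains a fraction of the $U_i$ within $\delta$ of $|I|$.

When this holds, (12) and Lemma 1 place $T_n$ between $T_{\theta_n}(x_0+\delta,x_1-\delta)$ and $T_{\theta_n}(x_0-\delta,x_1+\delta)$, up to an error $C\delta\|Y_{\theta_n}\|_\infty$. The variable $T_{\theta_n}(x_0,x_1)$ lies between the same bounds. Use Lemma 5, and use the Cauchy–Schwarz inequality on the exceptional event. This gives

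$$\mathsf E|T_n-T_{\theta_n}(x_0,x_1)|\le C(\log n/n)^{1/4}. \tag{18}$$

*Step 2: compression.* Let $J_0$ consist of the $q$ most influential observations. Compression does not change the influences of the retained jump coordinates, so Lemma 3 applies to both $\theta_n$ and $\hat\theta$. In both scans, replace each interval by its image under $\phi_q$. This costs at most $Cq^{-1/4}$ in $L^1$. Both scans become maxima over the same $N=(2q+1)^2$ intervals, listed with repetitions. These intervals depend only on retained uniform variables.

Let $\psi$ be 1-Lipschitz, and put $\eta=2q^{1/4}/\log q\ge1$. Mollify $\psi$ and $g$ at scale $1/\eta$. As in [24], replace $\max_jz_j$ by $\eta^{-1}\log\sum_je^{\eta z_j}$. These changes alter $\psi$ of the maximum by at most $C\eta^{-1}\log N$.

The $j$th-order partial derivatives of the smoothed maximum are $\eta^{j-1}$ times the joint cumulants of a random coordinate vector. For $j\le4$, their absolute values therefore sum to at most $C\eta^{j-1}$. By the chain rule, the same bound holds for the composite function. Lemma 4 now gives

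$$d_W(T_{\theta_n},T_{\hat\theta})\le C\Big\{q^{-1/4}+\frac{\log q}{\eta}+\frac{\eta\log^4q}{\sqrt q}+\frac{\eta^3\log q}{q}\Big\}\le C\frac{\log^3q}{q^{1/4}} . \tag{19}$$

Since $q\le n$, (18) and (19) prove (5).

*Step 3: convergence of the scans.* By (18) and Lemma 5, we may replace $T_n$ by $T_{\theta_n}(x_0^*,x_1^*)$. Every subsequence has a further subsequence along which (14) holds, for a model whose field has the law of $Y_\theta$. Along it, (19) and (9) give convergence in $d_W$ to $T_\theta(x_0^*,x_1^*)$. Hence the whole sequence converges. ∎
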